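# A short convergence proof for an extragradient–CQ algorithm for split variational inequality and fixed point problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the weak convergence theorem of Lohawech, Kaewcharoen and Farajzadeh for split variational inequality and fixed point problems. When a solution exists, the three constraints of the problem are equivalent to one monotone variational inequality, so a single passage to the limit verifies all of them. The relaxation parameters are assumed to satisfy $\limsup\mu_n<1$ and $0<\liminf\alpha_n\le\limsup\alpha_n<1$. The original proof uses these bounds, but the original statement omits them. We show by examples that the statement is false if any one of them is left out.

**MSC:** 47H05; 47H10; 47J25

**Keywords:** Variational inequalities; Extragradient method; CQ algorithm; Fejér monotonicity

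## 1 Introduction

Let $C$ be a nonempty closed convex subset of a real Hilbert space $H_1$, with metric projection $P_C$. The variational inequality for a mapping $f:C\to H_1$ asks for an element of
$$\mathrm{VI}(C,f)=\{w\in C:\ \langle f(w),v-w\rangle\ge0\ \text{ for all } v\in C\}.$$
For monotone Lipschitz $f$, the classical method is the extragradient iteration of Korpelevich [13]. Nadezhkina and Takahashi [16] adapted it to find a solution that is also fixed by a nonexpansive mapping $S:C\to C$:
$$z_n=P_C(x_n-\lambda_nf(x_n)),\qquad x_{n+1}=\alpha_nx_n+(1-\alpha_n)SP_C(x_n-\lambda_nf(z_n)).\tag{1.1}$$

A split problem also constrains the image of the unknown under a bounded linear operator $A:H_1\to H_2$. Censor and Elfving [9] required $Ax$ to lie in a closed convex set $Q$. Byrne's CQ algorithm [6] for that problem is
$$x_{n+1}=P_C(x_n-\gamma A^*(I-P_Q)Ax_n),\tag{1.2}$$
and Xu [23] studied its relaxations. Censor, Gibali and Reich [10] placed a variational inequality in each of the two spaces. Tian and Jiang [20] treated such problems by following a step of type (1.2) with an extragradient step.

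Given a nonexpansive mapping $T:H_2\to H_2$, Lohawech, Kaewcharoen and Farajzadeh [14] sought a point of
$$\Gamma=\{w\in\mathrm{VI}(C,f):\ Sw=w,\ TAw=Aw\}\tag{1.3}$$
by an iteration that combines (1.1) and (1.2), displayed as (3.1) below. Their main result [14, Theorem 3.1] says that, if $\Gamma\neq\emptyset$, the iterates converge weakly to $\lim_nP_\Gamma x_n$. As printed, it asks only that the relaxation parameters $\mu_n,\alpha_n$ lie in $(0,1)$, and in that form it is false (Example 3.2). Its proof tacitly uses
$$\limsup_{n\to\infty}\mu_n<1,\qquad 0<\liminf_{n\to\infty}\alpha_n\le\limsup_{n\to\infty}\alpha_n<1.\tag{1.4}$$
The bound on $\mu_n$ is needed to derive [14, (3.9) and (3.13)]. The bounds on $\alpha_n$ are hypotheses of Schu's lemma, which is used to derive [14, (3.18)].

The proof in [14] verifies the three conditions in (1.3) separately at a weak cluster point:

- The condition on $T$ uses the calculus of averaged mappings, a convergent subsequence of step sizes, the demiclosedness principle and a fixed point characterization from [20].
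- The condition on $f$ uses the maximal monotonicity of the sum of $f$ and the normal cone of $C$.
- The condition on $S$ uses Schu's lemma and demiclosedness again.

Opial's lemma and a lemma of Takahashi and Toyoda [19] then finish the argument. The most economical alternative known to us is to apply the theory of regular sequences of operators of Cegielski, Reich and Zalas [7, 8]. That route still needs a descent estimate and a demiclosedness property for each factor of the iteration, followed by a theorem on products.

In this paper we prove the whole conclusion of [14, Theorem 3.1] under its stated hypotheses and (1.4), without invoking any of these results. The simplification comes from the monotone mapping
$$F=f+(I-S)+A^*(I-T)A.$$
When $\Gamma$ is nonempty, it is the solution set of the variational inequality for $F$, and the algorithm produces approximate solutions of that inequality. One limit therefore replaces the three separate arguments. The only background needed is the basic theory of $P_C$, the weak closedness of $C$, and the existence of weakly convergent subsequences of bounded sequences.

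The ingredients have earlier sources. Merging consistent fixed point constraints by addition goes back to Bruck [5], and Wang [22] used $(I-S)+A^*(I-T)A$ to build an algorithm for the split common fixed point problem. Kangtunyakarn and coauthors have used similar combinations of variational inequalities and equilibrium problems; see [12], which shows that such merging can fail in general. Lemma 2.2 uses the device of Minty [15], which Browder [4] applied to $I-S$. The extragradient estimate is Korpelevich's, arranged as in Nemirovski [17], and the residual $r_n$ below is of the kind used by Tseng [21]. Lemma 2.3 is known [2, 18, 19], and our proof is a compressed asymptotic center argument (compare [1, Section 3]). Our contribution is to use the single mapping $F$ to analyze this iteration, and to correct the statement.

## 2 Preliminaries

All Hilbert spaces are real. We write $\to$ for norm convergence and $\rightharpoonup$ for weak convergence. A weak cluster point of a sequence is the weak limit of a subsequence. A mapping $f$ is *monotone* if $\langle f(x)-f(y),x-y\rangle\ge0$ on its domain. A mapping is *nonexpansive* if it is $1$-Lipschitz.

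The projection onto a nonempty closed convex set $C$ is nonexpansive. The point $p=P_Cx$ is the unique point of $C$ satisfying
$$\langle x-p,v-p\rangle\le0\quad\text{for all }v\in C.\tag{2.1}$$

**Lemma 2.1.**

(i) *If $p=P_C(x-h)$ and $v\in C$, then*
$$\|p-v\|^2\le\|x-v\|^2-\|x-p\|^2+2\langle h,v-p\rangle.$$

(ii) *If $R$ is nonexpansive and $e=(I-R)x-(I-R)y$, then $\|e\|^2\le2\langle e,x-y\rangle$.*

(iii) *For $\alpha\in[0,1]$,*
$$\|\alpha x+(1-\alpha)y\|^2=\alpha\|x\|^2+(1-\alpha)\|y\|^2-\alpha(1-\alpha)\|x-y\|^2.$$

*Proof.* By (2.1),
$$\|x-p\|^2+\|p-v\|^2-\|x-v\|^2=2\langle x-p,v-p\rangle\le2\langle h,v-p\rangle,$$
which is (i). For (ii), expand $\|(x-y)-e\|^2=\|Rx-Ry\|^2\le\|x-y\|^2$. For (iii), expand both sides. ∎

The next lemma merges the three constraints.

**Lemma 2.2.** *Let $C\subset H_1$ be nonempty, closed and convex, and let $A:H_1\to H_2$ be bounded and linear. Let $f:C\to H_1$ be monotone and continuous, and let $S:C\to C$ and $T:H_2\to H_2$ be nonexpansive. Put*
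$$U=I-S,\qquad V=(I-T)A,\qquad F=f+U+A^*V.$$
*Then $F$ is monotone on $C$. If the set $\Gamma$ in (1.3) is nonempty, then*
$$\Gamma=\{w\in C:\ \langle Fv,v-w\rangle\ge0\ \text{ for all }v\in C\}.\tag{2.2}$$
*In particular, $\Gamma$ is closed and convex.*

*Proof.* Apply Lemma 2.1(ii) to $S$ at $x,y$ and to $T$ at $Ax,Ay$. Since $f$ is monotone, adding gives
$$2\langle Fx-Fy,x-y\rangle\ge\|Ux-Uy\|^2+\|Vx-Vy\|^2\qquad(x,y\in C).\tag{2.3}$$
So $F$ is monotone. If $w\in\Gamma$, then $Fw=f(w)$, and hence $\langle Fv,v-w\rangle\ge\langle f(w),v-w\rangle\ge0$ for all $v\in C$.

Conversely, let $w$ belong to the right side of (2.2). Replace $v$ by $w+s(v-w)$ with $0<s<1$, divide by $s$, and let $s\to0$. By continuity, $w\in\mathrm{VI}(C,F)$. Choose $u\in\Gamma$. Since $Uu=0$ and $Vu=0$, inequality (2.3) gives
$$\|Uw\|^2+\|Vw\|^2\le2\langle Fw,w-u\rangle-2\langle f(u),w-u\rangle\le0.$$
Thus $Sw=w$, $TAw=Aw$ and $Fw=f(w)$, so $w\in\Gamma$. ∎

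The last lemma gives weak convergence and identifies the limit in the same computation.

**Lemma 2.3.** *Let $D$ be a nonempty closed convex subset of a Hilbert space. Suppose that $\|x_n-u\|$ is nonincreasing for every $u\in D$, and that every weak cluster point of $\{x_n\}$ lies in $D$. Then there is $w\in D$ with $x_n\rightharpoonup w$ and $P_Dx_n\to w$.*

*Proof.* The sequence is bounded. Let $w$ be any weak cluster point, and put $\ell=\lim_n\|x_n-w\|^2$ and $p_n=P_Dx_n$. For $m\ge n$,
$$\begin{aligned}
\|x_m-w\|^2+2\langle x_m-w,w-p_n\rangle+\|w-p_n\|^2&=\|x_m-p_n\|^2\\
&\le\|x_n-p_n\|^2\le\|x_n-w\|^2.
\end{aligned}$$
Letting $m\to\infty$ along a subsequence with $x_m\rightharpoonup w$, we get $\|w-p_n\|^2\le\|x_n-w\|^2-\ell$. Hence $p_n\to w$. The bounded sequence $\{x_n\}$ therefore has only one weak cluster point, and so converges weakly to it. ∎

## 3 Main results

From now on, $C$ and $Q$ are nonempty closed convex subsets of $H_1$ and $H_2$, respectively, and the following assumptions from [14] are in force:

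- $A:H_1\to H_2$ is linear, bounded and nonzero;
- $f:C\to H_1$ is monotone and $k$-Lipschitz, with $k>0$;
- $S:C\to C$ and $T:H_2\to H_2$ are nonexpansive;
- $0<a\le\gamma_n\le b<1/\|A\|^2$ and $0<c\le\lambda_n\le d<1/k$ for all $n$.

We keep the notation $U,V,F$ of Lemma 2.2.

**Theorem 3.1.** *Suppose that the set $\Gamma$ in (1.3) is nonempty and that $\mu_n,\alpha_n\in[0,1]$ satisfy (1.4). Starting from $x_1\in C$, define*
$$\begin{aligned}
y_n&=\mu_nx_n+(1-\mu_n)P_C\big(x_n-\gamma_nA^*(I-T)Ax_n\big),\\
z_n&=P_C\big(y_n-\lambda_nf(y_n)\big),\\
x_{n+1}&=\alpha_ny_n+(1-\alpha_n)SP_C\big(y_n-\lambda_nf(z_n)\big).
\end{aligned}\tag{3.1}$$
*Then there is $z\in\Gamma$ such that $x_n\rightharpoonup z$ and $P_\Gamma x_n\to z$.*

*Proof.* Put $t_n=P_C(y_n-\lambda_nf(z_n))$. The points $x_n,y_n,z_n,t_n$ all lie in $C$. By Lemma 2.2, $\Gamma$ is closed and convex. We check the two hypotheses of Lemma 2.3 with $D=\Gamma$.

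*Step 1: the distance to each $u\in\Gamma$ is nonincreasing.* Lemma 2.1(ii), applied to $T$ at $Ax_n$ and $Au$, gives $2\langle A^*Vx_n,x_n-u\rangle\ge\|Vx_n\|^2$. Hence
$$\|x_n-\gamma_nA^*Vx_n-u\|^2\le\|x_n-u\|^2-\gamma_n(1-\gamma_n\|A\|^2)\|Vx_n\|^2.$$
Since $P_C$ is nonexpansive and fixes $u$, Lemma 2.1(iii) yields
$$\|y_n-u\|^2\le\|x_n-u\|^2-(1-\mu_n)\,a(1-b\|A\|^2)\|Vx_n\|^2.\tag{3.2}$$

Next, Lemma 2.1(i), applied to $t_n$ and to $z_n$, gives
$$\begin{aligned}
\|t_n-u\|^2&\le\|y_n-u\|^2-\|y_n-t_n\|^2+2\lambda_n\langle f(z_n),u-t_n\rangle,\\
\|z_n-t_n\|^2&\le\|y_n-t_n\|^2-\|y_n-z_n\|^2+2\lambda_n\langle f(y_n),t_n-z_n\rangle.
\end{aligned}$$
The two inner products add up to
$$\langle f(z_n),u-z_n\rangle+\langle f(y_n)-f(z_n),t_n-z_n\rangle.$$
The first term is at most $\langle f(u),u-z_n\rangle\le0$. The second is at most $\frac k2(\|y_n-z_n\|^2+\|z_n-t_n\|^2)$. Adding the two inequalities, we obtain
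$$\|t_n-u\|^2\le\|y_n-u\|^2-(1-dk)\big(\|y_n-z_n\|^2+\|z_n-t_n\|^2\big).\tag{3.3}$$

Now apply Lemma 2.1(iii) to $x_{n+1}-u=\alpha_n(y_n-u)+(1-\alpha_n)(St_n-u)$. Using $\|St_n-u\|\le\|t_n-u\|$, then (3.3), then (3.2), we find
$$\begin{aligned}
\|x_n-u\|^2-\|x_{n+1}-u\|^2\ge{}&(1-\mu_n)\,a(1-b\|A\|^2)\|Vx_n\|^2\\
&+(1-\alpha_n)(1-dk)\big(\|y_n-z_n\|^2+\|z_n-t_n\|^2\big)\\
&+\alpha_n(1-\alpha_n)\|y_n-St_n\|^2\ \ge0.
\end{aligned}\tag{3.4}$$

*Step 2: every weak cluster point lies in $\Gamma$.* By Step 1, $\{x_n\}$ is bounded and the left side of (3.4) tends to zero. By (1.4),
$$Vx_n\to0,\qquad y_n-z_n\to0,\qquad z_n-t_n\to0,\qquad y_n-St_n\to0.\tag{3.5}$$
Since $x_n=P_Cx_n$, we have $\|y_n-x_n\|\le b\|A\|\,\|Vx_n\|$. Thus $z_n-x_n\to0$, and $Vz_n\to0$ because $V$ is Lipschitz. Also,
$$\|Uz_n\|\le\|z_n-y_n\|+\|y_n-St_n\|+\|t_n-z_n\|\to0.$$
As $f$ is Lipschitz and $\lambda_n\ge c$, it follows that
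$$r_n:=f(z_n)-f(y_n)+Uz_n+A^*Vz_n+\frac{y_n-z_n}{\lambda_n}\to0.$$
We have $\lambda_n(r_n-Fz_n)=y_n-\lambda_nf(y_n)-z_n$. So the monotonicity of $F$ and (2.1) for the projection defining $z_n$ give
$$\langle Fv,v-z_n\rangle\ge\langle Fz_n,v-z_n\rangle\ge\langle r_n,v-z_n\rangle\qquad(v\in C).\tag{3.6}$$
If $x_{n_i}\rightharpoonup w$, then $w\in C$ and $z_{n_i}\rightharpoonup w$. Passing to the limit in the outer terms of (3.6) gives $\langle Fv,v-w\rangle\ge0$ for every $v\in C$. By Lemma 2.2, $w\in\Gamma$.

Lemma 2.3 now gives the conclusion. ∎

None of the three bounds in (1.4) can simply be deleted, even on the real line.

**Example 3.2.** Take $H_1=H_2=C=\mathbb R$, $A=I$, $f=0$, $k=1$, $\gamma_n=\lambda_n=\frac12$ and $x_1=1$. Put $q_n=1-(n+1)^{-2}$, and consider the following choices.

| $S$ | $T$ | $\mu_n$ | $\alpha_n$ | Iteration (3.1) | Only bound that fails |
|---|---|---|---|---|---|
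| $I$ | $-I$ | $q_n$ | $1/2$ | $x_{n+1}=q_nx_n$ | $\limsup\mu_n<1$ |
| $-I$ | $I$ | $1/2$ | $(1+q_n)/2$ | $x_{n+1}=q_nx_n$ | $\limsup\alpha_n<1$ |
| $-I$ | $I$ | $1/2$ | $(1-q_n)/2$ | $x_{n+1}=-q_nx_n$ | $\liminf\alpha_n>0$ |

In each case $\mu_n,\alpha_n\in(0,1)$ and $\Gamma=\{0\}$, so all the printed hypotheses of [14, Theorem 3.1] hold. However,
$$|x_n|=\prod_{j=1}^{n-1}q_j=\frac{n+1}{2n}\to\frac12,$$
so $\{x_n\}$ does not converge to a point of $\Gamma$.

**Remark 3.3.**

(i) Step 2 shows that $\{y_n\}$ and $\{z_n\}$ also converge weakly to $z$. For $T=I$ we have $y_n=x_n$, and we recover the theorem of Nadezhkina and Takahashi [16] on (1.1).

(ii) The bound $\liminf\alpha_n>0$ is used only for the last limit in (3.5), which serves only to show that $Uz_n\to0$. It is therefore unnecessary when $S=I$. Taking $\mu_n=\alpha_n=0$ in that case, the same proof covers the iteration of Tian and Jiang [20].

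We turn to the split variational inequality treated in [14, Theorem 3.3]. A mapping $g:H_2\to H_2$ is *$\delta$-inverse strongly monotone*, where $\delta>0$, if $\langle g(x)-g(y),x-y\rangle\ge\delta\|g(x)-g(y)\|^2$ for all $x,y$.

**Theorem 3.4.** *Let $g:H_2\to H_2$ be $\delta$-inverse strongly monotone, let $0<\theta<2\delta$, and let $\mu_n,\alpha_n\in[0,1]$ satisfy (1.4). Suppose that*
$$\Gamma=\{w\in\mathrm{VI}(C,f):\ Sw=w,\ Aw\in\mathrm{VI}(Q,g)\}\neq\emptyset.$$
*Then, for any $x_1\in C$, iteration (3.1) with $T=P_Q(I-\theta g)$ satisfies $x_n\rightharpoonup z$ and $P_\Gamma x_n\to z$ for some $z\in\Gamma$.*

*Proof.* Expanding the square gives
$$\|(I-\theta g)x-(I-\theta g)y\|^2\le\|x-y\|^2-\theta(2\delta-\theta)\|g(x)-g(y)\|^2.\tag{3.7}$$
Hence $T$ is nonexpansive. By (2.1), its fixed point set is $\mathrm{VI}(Q,g)$, so Theorem 3.1 applies. ∎

## 4 Applications

With (1.4) added, the applications in [14, Section 4] follow by choosing $T$. We use three standard facts, none of which was needed above.

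**(E)** Let $\Phi:Q\times Q\to\mathbb R$ satisfy, for all $x,y,v\in Q$,
$$\Phi(x,x)=0,\qquad\Phi(x,y)+\Phi(y,x)\le0,\qquad\limsup_{s\downarrow0}\Phi(sv+(1-s)x,y)\le\Phi(x,y),$$
and let each $\Phi(x,\cdot)$ be convex and lower semicontinuous. For $r>0$ and $x\in H_2$ there is a unique $p=T_rx\in Q$ with $r\Phi(p,y)+\langle y-p,p-x\rangle\ge0$ for all $y\in Q$. The mapping $T_r$ is nonexpansive, and its fixed point set is $\mathrm{EP}(Q,\Phi)=\{p\in Q:\Phi(p,y)\ge0\text{ for all }y\in Q\}$ [11].

**(Z)** If $B:H_2\rightrightarrows H_2$ is maximal monotone and $r>0$, then $J_r=(I+rB)^{-1}$ is single-valued, defined on all of $H_2$, and nonexpansive [3].

**(M)** The minimizers of a differentiable convex function $\phi$ over a nonempty closed convex set $D$ are exactly the points of $\mathrm{VI}(D,\nabla\phi)$ [3].

**Theorem 4.1.** *Keep the standing assumptions of Section 3, and let $\mu_n,\alpha_n\in[0,1]$ satisfy (1.4). Choose $T$ and $K\subset H_2$ in one of the following ways:*

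(i) *$T=T_r$ and $K=\mathrm{EP}(Q,\Phi)$, with $\Phi$ and $r$ as in* (E)*;*

(ii) *$T=J_r$ and $K=B^{-1}0$, with $B$ and $r$ as in* (Z)*;*

(iii) *$T=J_r(I-rg)$ and $K=(B+g)^{-1}0$, where $B$ is maximal monotone, $g$ is $\delta$-inverse strongly monotone and $0<r<2\delta$;*

(iv) *$T=P_Q(I-\theta\nabla\phi)$ and $K=\arg\min_Q\phi$, where $\phi:H_2\to\mathbb R$ is convex and differentiable, $\nabla\phi$ is $\delta$-inverse strongly monotone and $0<\theta<2\delta$.*

*If $\Gamma=\{w\in\mathrm{VI}(C,f):Sw=w,\ Aw\in K\}$ is nonempty, then, for any $x_1\in C$, iteration (3.1) satisfies $x_n\rightharpoonup z$ and $P_\Gamma x_n\to z$ for some $z\in\Gamma$.*

*Proof.* By Theorem 3.1, it suffices to know that $T$ is nonexpansive with fixed point set $K$. In case (i) this is (E). In cases (ii) and (iii), nonexpansiveness follows from (Z) and (3.7). Moreover, $p=J_r(p-rg(p))$ is equivalent to $0\in Bp+g(p)$, where $g=0$ in case (ii). Case (iv) follows from (M) and Theorem 3.4. ∎

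Finally, let $\psi:H_1\to\mathbb R$ be convex and differentiable with $k$-Lipschitz gradient. Then $f=\nabla\psi$ is monotone, and $\mathrm{VI}(C,f)=\arg\min_C\psi$ by (M). With this choice, case (iv) gives the split minimization result [14, Theorem 4.5], again under (1.4).

## References

1. Arakcheev, A., Bauschke, H.H.: On Opial's lemma. Math. Program. (2026). arXiv:2503.22004
2. Bauschke, H.H., Borwein, J.M.: On projection algorithms for solving convex feasibility problems. SIAM Rev. **38**, 367–426 (1996)
3. Bauschke, H.H., Combettes, P.L.: Convex Analysis and Monotone Operator Theory in Hilbert Spaces. Springer, New York (2011)
4. Browder, F.E.: Fixed-point theorems for noncompact mappings in Hilbert space. Proc. Natl. Acad. Sci. USA **53**, 1272–1276 (1965)
5. Bruck, R.E.: Properties of fixed-point sets of nonexpansive mappings in Banach spaces. Trans. Am. Math. Soc. **179**, 251–262 (1973)
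6. Byrne, C.: Iterative oblique projection onto convex sets and the split feasibility problem. Inverse Probl. **18**, 441–453 (2002)
7. Cegielski, A., Reich, S., Zalas, R.: Regular sequences of quasi-nonexpansive operators and their applications. arXiv:1710.00534
8. Cegielski, A., Reich, S., Zalas, R.: Weak, strong and linear convergence of the CQ-method via the regularity of Landweber operators. arXiv:1812.07450
9. Censor, Y., Elfving, T.: A multiprojection algorithm using Bregman projections in a product space. Numer. Algorithms **8**, 221–239 (1994)
10. Censor, Y., Gibali, A., Reich, S.: Algorithms for the split variational inequality problem. Numer. Algorithms **59**, 301–323 (2012)
11. Combettes, P.L., Hirstoaga, S.A.: Equilibrium programming in Hilbert spaces. J. Nonlinear Convex Anal. **6**, 117–136 (2005)
12. Ha, N.T.T., Thanh, T.T.H., Hai, N.N., Manh, H.D., Dinh, B.V.: A note on the combination of equilibrium problems. arXiv:1904.06013
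13. Korpelevich, G.M.: An extragradient method for finding saddle points and for other problems. Èkon. Mat. Metody **12**, 747–756 (1976)
14. Lohawech, P., Kaewcharoen, A., Farajzadeh, A.: Algorithms for the common solution of the split variational inequality problems and fixed point problems with applications. J. Inequal. Appl. **2018**, 358 (2018)
15. Minty, G.J.: Monotone (nonlinear) operators in Hilbert space. Duke Math. J. **29**, 341–346 (1962)
16. Nadezhkina, N., Takahashi, W.: Weak convergence theorem by an extragradient method for nonexpansive mappings and monotone mappings. J. Optim. Theory Appl. **128**, 191–201 (2006)
17. Nemirovski, A.: Prox-method with rate of convergence $O(1/t)$ for variational inequalities with Lipschitz continuous monotone operators and smooth convex-concave saddle point problems. SIAM J. Optim. **15**, 229–251 (2004)
18. Opial, Z.: Weak convergence of the sequence of successive approximations for nonexpansive mappings. Bull. Am. Math. Soc. **73**, 591–597 (1967)
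19. Takahashi, W., Toyoda, M.: Weak convergence theorems for nonexpansive mappings and monotone mappings. J. Optim. Theory Appl. **118**, 417–428 (2003)
20. Tian, M., Jiang, B.N.: Weak convergence theorem for a class of split variational inequality problems and applications in a Hilbert space. J. Inequal. Appl. **2017**, 123 (2017)
21. Tseng, P.: A modified forward-backward splitting method for maximal monotone mappings. SIAM J. Control Optim. **38**, 431–446 (2000)
22. Wang, F.: A new iterative method for the split common fixed point problem in Hilbert spaces. Optimization **66**, 407–415 (2017)
23. Xu, H.K.: Iterative methods for the split feasibility problem in infinite-dimensional Hilbert spaces. Inverse Probl. **26**, 105018 (2010)
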